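\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=2cm]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\g}{\mathfrak{g}}
\newcommand{\LL}{\mathfrak{L}}
\newcommand{\Alg}{\mathcal{A}}
\newcommand{\GL}{\mathrm{GL}^+}
\newcommand{\SL}{\mathrm{SL}}
\newcommand{\SU}{\mathrm{SU}}
\newcommand{\SO}{\mathrm{SO}}
\newcommand{\Gd}{\Gamma_{\rm drift}}
\newcommand{\Gc}{\Gamma_{\rm contr}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}

\begin{document}
\title{\bf Matchings, Twisted Cycles and Structural Controllability\\ of Drifted Bilinear Systems over Lie Groups}
\author{Claude}
\date{Autonomous unpublished manuscript}
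\maketitle

\begin{abstract}
We study drifted bilinear systems whose controlled terms are spanned by a nonempty set of standard base elements of a matrix Lie algebra. Wang, Li, Li, Petersen and Shi gave graph conditions for structural controllability and accessibility. Most of them are only sufficient, and all require every node to be controlled. We give necessary and sufficient conditions for an arbitrary controlled graph under one assumption, which is automatic in their theorems for $n\ge3$: each base element of the drift is standard or is supported on a specified core of the controlled graph. Over $\SU(n)$, $n\ge3$, structural controllability is then decided by connectivity, a Tutte-type inequality, and the position of the cycles of non-real weight. The case of $\SO(n)$ follows. Over $\GL(n)$, structural accessibility is decided by strong connectivity, two matchings and a trace condition, with one explicit symplectic exception. These tests run in polynomial time, whereas without the assumption the problem is at least as hard as Edmonds' problem. We also show, for any drift, that if the controlled graph has both a self-loop and an arc between distinct nodes, then structural accessibility over $\GL(n)$ implies structural controllability in every positive time.
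\end{abstract}

\section{Introduction}
In a large network one usually knows which nodes interact but not how strongly, and only a few nodes can be actuated. Structural controllability asks what the pattern of interactions alone allows. For linear systems the answer is a reachability condition together with a matching condition \cite{Lin,SP}, and an answer of the same form holds for symmetric weights \cite{Li}.

For bilinear systems on Lie groups, the Kalman test is replaced by the Lie algebra rank condition \cite{JS}. Graph versions of this condition were developed in \cite{TBG,CZL}, mainly without drift, and in \cite{DA} for the Euclidean group. For controls of rank one, the Lie algebra has been related to linear controllability in work on output feedback \cite{Brockett,Rueppel} and on quantum walks \cite{GS,Burgarth}. In particular, \cite{Burgarth} treats diagonal controls at a subset of the nodes, for a real symmetric drift whose off-diagonal entries have one sign.

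The closest work is that of Wang, Li, Li, Petersen and Shi \cite{W0,W}, who attach one graph to the drift and another to the controls. Over $\SO(n)$ and $\SU(n)$, their sufficient conditions need every component of the controlled graph to have at least three nodes \cite[Theorems 1 and 5]{W}. Over $\SU(n)$ they also exclude multi-edges in the drift, and they obtain an exact condition when the controlled graph is connected \cite[Theorem 4]{W}. Over $\GL(n)$ they prove accessibility when every controlled component is strongly connected with at least two nodes, under further conditions on connectivity and self-loops \cite[Theorems 2 and 3]{W}. None of these theorems allows an uncontrolled node. Necessary and sufficient conditions, and their complexity, are left open in \cite{W}.

In this paper, the controlled graph may be any graph with at least one edge. We assume only that the non-standard base elements of the drift are supported on the core of the controlled graph (Assumption \ref{as}). Under this assumption we characterize structural accessibility over $\GL(n)$ (Theorem \ref{gl}) and structural controllability over $\SU(n)$ for $n\ge3$ (Theorem \ref{su}), with $\SO(n)$ as a by-product. For $n\ge3$ these results contain all five theorems of \cite{W}. Theorem \ref{ctrl} strengthens accessibility over $\GL(n)$ to controllability in any time when the controlled graph has a self-loop and an arc between distinct nodes, as it does in \cite[Theorem 2]{W}. Proposition \ref{cx} treats complexity.

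Several ingredients come from earlier work. We use the classifications of irreducible Lie algebras due to Cartan and Kostant \cite{GQS,Katz}. Invariant subspaces and invariant bilinear forms are familiar obstructions in quantum control \cite{ZS}. Zero and nonzero modes are treated separately, as in \cite{Li}. Phases around cycles govern time-reversal symmetry in chiral quantum walks \cite{Lu}, and our use of the Gallai--Edmonds theorem follows the theory of packing by edges and factor-critical graphs \cite{CHP}. Related criteria for a semigroup to fill a simple Lie group appear in \cite{SS,Cast}. Our proof of Theorem \ref{ctrl} is independent of them and gives the time statement.

Section \ref{pre} collects graph notions and Section \ref{prob} sets up the problem. Section \ref{main} states the results with examples, and Section \ref{conc} concludes. The proofs are in the Appendix.

\section{Graph Theory Preliminaries}\label{pre}
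Throughout, $V=\{1,\dots,n\}$. A path has distinct nodes and may consist of a single node.

\subsection{Directed Graphs}
An arc $(i,j)$ has \emph{tail} $i$ and \emph{head} $j$. Self-loops are allowed and count as directed cycles. A \emph{matching} in a digraph is a set of arcs with distinct tails and distinct heads.

\subsection{Undirected Multigraphs}
A \emph{cycle} repeats no node and no edge. A self-loop is a cycle of length one, and two parallel edges form a cycle of length two. A cycle is \emph{odd} if its length is odd. A \emph{block} is a maximal connected subgraph that has at least one edge, no self-loop, and no cut node of its own. Every cycle of length at least two lies in exactly one block. An \emph{ear} of a cycle $Z$ is a path between two distinct nodes of $Z$ with no edge and no interior node in $Z$.

A \emph{matching} is a set of disjoint edges that are not self-loops. A graph is \emph{factor-critical} if deleting any one node leaves a graph with a perfect matching. Besides the theorems of Hall and Menger, we use two results that can be found in \cite{LP}.
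\begin{itemize}
\item (Gallai--Edmonds) Every graph $G$ has a node set $S$, computable in polynomial time, with the following properties. The components of $G-S$ of even order have perfect matchings, those of odd order are factor-critical, and the nodes of $S$ can be matched into distinct components of odd order.
\item (Mendelsohn--Dulmage) In a bipartite graph, if one matching covers a given subset of one side and another covers a given subset of the other side, then a single matching covers both subsets.
\end{itemize}

\section{Problem Definition}\label{prob}
\subsection{Bilinear Control Systems over Lie Groups}
Let $\mathbf G$ be $\GL(n)$, $\SU(n)$ or $\SO(n)$, with Lie algebra $\g$. Consider
\begin{equation}\label{sys}
\dot X(t)=\Big(\mathsf B_0+\sum_{k=1}^m u_k(t)\mathsf B_k\Big)X(t),\qquad X(0)=I,
\end{equation}
where $\mathsf B_k\in\g$ and the real inputs $u_k$ are piecewise continuous and unconstrained. Let $\mathcal R_T$ be the set of possible values of $X(T)$. The system is \emph{accessible} if $\bigcup_{T\ge0}\mathcal R_T$ has nonempty interior, and \emph{controllable} if this union is $\mathbf G$. It is accessible exactly when $\mathsf B_0,\dots,\mathsf B_m$ generate $\g$. On a compact group the two notions agree \cite{JS}.

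\subsection{Zero Patterns}
Let $E_{ij}=e_ie_j^\top$ be the matrix units. For $i<j$ put
\[
B_{ij}=E_{ij}-E_{ji},\qquad C_{ij}=\ii(E_{ij}+E_{ji}),\qquad D_{ij}=\ii(E_{ii}-E_{jj}).
\]
The \emph{standard} elements are the $E_{ij}$ for $\GL(n)$, the $B_{ij},C_{ij},D_{ij}$ for $\SU(n)$, and the $B_{ij}$ for $\SO(n)$. A pair of zero patterns is given by a set $\g_\alpha=\{A_1,\dots,A_d\}\subset\g$ and a nonempty set $\g_\beta$ of standard elements. We write
\[
A=A(l)=l_1A_1+\dots+l_dA_d,\qquad l\in\R^d.
\]
Each entry $A_{uv}$ is a linear form in $l$. The principal submatrix on $W\subseteq V$ is denoted by $A[W]$.

\subsection{Structural Controllability}
\begin{definition}[\cite{W}]
The system \eqref{sys} is structurally controllable (accessible) if it is controllable (accessible) for some $\mathsf B_0=A(l)$ with all $l_s\neq0$, some $m$, and some $\mathsf B_1,\dots,\mathsf B_m$ in the span of $\g_\beta$.
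\end{definition}

Let $\LL(l)$ be the real Lie algebra generated by $A(l)$ and $\g_\beta$. The equality $\LL(l)=\g$ says that some determinant formed from iterated brackets is nonzero, and each such determinant is a polynomial in $l$. Hence three statements are equivalent: the system is structurally accessible; $\LL(l)=\g$ for one $l\in\R^d$; and $\LL(l)=\g$ for almost all $l$.

\begin{definition}
For $\GL(n)$, the controlled graph $\Gc$ has an arc $(i,j)$ for each $E_{ij}\in\g_\beta$. Its core $F$ is the set of nodes on its directed cycles.

For $\SU(n)$ and $\SO(n)$, the multigraph $\Gc$ has an edge $\{i,j\}$ for each $B_{ij}\in\g_\beta$, an edge $\{i,j\}$ for each $C_{ij}\in\g_\beta$, and self-loops at $i$ and $j$ for each $D_{ij}\in\g_\beta$. Its core $F$ is the union of its components with at least three nodes.
\end{definition}

\begin{assumption}\label{as}
Each $A_s$ is a standard element or has all its nonzero entries in $F\times F$.
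\end{assumption}

If the $A_s$ are standard, the assumption holds for every controlled graph. If $F=V$, as in all five theorems of \cite{W} when $n\ge3$, it holds for every drift pattern.

\section{Main Results}\label{main}
\subsection{Structural Accessibility and Controllability over $\GL(n)$}
The drift graph $\Gd$ has an arc $(i,j)$ whenever $A_{ij}\not\equiv0$.

\begin{theorem}\label{gl}
Let $n\ge2$ and let Assumption \ref{as} hold. The system \eqref{sys} is structurally accessible on $\GL(n)$ if and only if the following conditions hold.

$(i)$ $\Gd\cup\Gc$ is strongly connected.

$(ii)$ The nodes that are not tails in $\Gc$ are all tails of one matching of $\Gd$, and the nodes that are not heads in $\Gc$ are all heads of one matching of $\Gd$.

$(iii)$ $\Gc$ has a self-loop, or $\tr A_s\ne0$ for some $s$.

$(iv)$ Suppose $n\ge4$ and $\Gc$ consists of exactly $n/2$ disjoint directed $2$-cycles, numbered as $\{2a-1,2a\}$. Let $\widehat A_{ab}$ be the $2\times2$ blocks of $A-\frac{\tr A}{n}I$, and let $J=\left(\begin{smallmatrix}0&1\\-1&0\end{smallmatrix}\right)$. Then the equations
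\begin{equation}\label{symp}
c_aJ\widehat A_{ab}+c_b\widehat A_{ba}^{\top}J=0,\qquad 1\le a,b\le n/2,
\end{equation}
have no nonzero solution $(c_a)$ in the field of rational functions $\R(l)$.

If all $A_s$ are standard, then $(iv)$ can be omitted, and $(iii)$ says that the union graph has a self-loop.
\end{theorem}

Condition $(iv)$ concerns only one shape of controlled graph. It accounts for the inaccessible system in \cite[Example 7]{W0}. The next theorem does not use Assumption \ref{as}.

\begin{theorem}\label{ctrl}
Suppose $\Gc$ has an arc between two distinct nodes. The system \eqref{sys} is structurally controllable on $\GL(n)$ if and only if it is structurally accessible and $\Gc$ has a self-loop. In that case, for almost all $l$, the system with drift $A(l)$ and controlled terms $\g_\beta$ satisfies $\mathcal R_T=\GL(n)$ for every $T>0$.
\end{theorem}

\noindent{\bf Example 1.} (i) Take $\g_\alpha=\{E_{12},E_{23},\dots,E_{n-1,n}\}$ and $\g_\beta=\{E_{n1},E_{11}\}$. The drift arcs form a matching that meets both requirements of Theorem \ref{gl}$(ii)$. The system is structurally controllable in any time, although only two nodes are controlled.

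(ii) The first hypothesis of Theorem \ref{ctrl} cannot be removed. Take $n=3$, $\g_\alpha=\{E_{12},E_{23},E_{31}\}$ and $\g_\beta=\{E_{11}\}$. Theorem \ref{gl} gives structural accessibility. After conjugation by a diagonal sign matrix, the three drift entries have a common sign. Then $X(t)$ is entrywise nonnegative if that sign is positive, and $X(t)^{-1}$ is entrywise nonnegative otherwise. So the system is never controllable. \hfill$\square$

\subsection{Structural Controllability over $\SU(n)$}
We replace the edge colors of \cite{W} by weights, which also record dependencies among the entries.

\begin{definition}
The drift graph $\Gd$ has one edge $\{u,v\}$, possibly a self-loop, whenever $A_{uv}\not\equiv0$. Its weight from $u$ to $v$ is $A_{uv}(l)$. An edge of $\Gc$ that comes from $X\in\g_\beta$ has weight $X_{uv}$ from $u$ to $v$. The multigraph $\Gamma$ on $V$ contains the edges of both graphs, kept distinct. We write $K$ for the set of nodes that meet an edge or self-loop of $\Gc$.
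\end{definition}

Reversing an edge changes its weight $w$ to $-\bar w$. The weight $w(P)$ of an oriented path or cycle $P$ is the product of its edge weights.

\begin{definition}
$(i)$ A cycle is twisted if its weight is non-real for some $l$.

$(ii)$ For $S\subseteq V$, a component of $\Gd-S$ is neutral if it has an odd number of nodes, no node of $K$, and no twisted cycle.

$(iii)$ A block of $\Gamma$ is active if it contains an edge of some path between two distinct nodes of $K$. It is a diamond if it is a $4$-cycle in which two opposite nodes lie outside $K$ and meet no other edge of $\Gamma$.
\end{definition}

Self-loops are always twisted. In the language of \cite{W}, $B_{ij}$ is Blue and $C_{ij}$ is Red. When the $A_s$ are standard, a longer cycle is twisted exactly when it uses a drift edge carrying both colors or has an odd number of Red edges.

\begin{theorem}\label{su}
Let $n\ge3$ and let Assumption \ref{as} hold. The system \eqref{sys} is structurally controllable on $\SU(n)$ if and only if the following conditions hold.

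$(i)$ $\Gamma$ is connected.

$(ii)$ For every $S\subseteq V$, the graph $\Gd-S$ has at most $|S|$ neutral components.

$(iii)$ $\Gamma$ has a twisted cycle that either is odd, or lies in an active block that is not a diamond.
\end{theorem}

Condition $(ii)$ holds whenever a matching of $\Gd$ covers $V\setminus K$, because each neutral component then sends a matching edge to $S$.

If $F=V$, there are no neutral components or diamonds, and every block is active. For any drift pattern, the system is then structurally controllable exactly when $\Gamma$ is connected and has a twisted cycle. This removes the restriction on multi-edges from \cite[Theorem 5]{W} and adds the converse. It also gives \cite[Theorem 4]{W} for $n\ge3$, since a drift edge of both colors forms a twisted cycle with any controlled path between its ends.

\medskip
\noindent{\bf Example 2.} On $\SU(6)$, take $\g_\alpha=\{B_{23},B_{35},C_{45},B_{24}\}$, a $4$-cycle with one Red edge. For $\g_\beta=\{B_{12},B_{36}\}$, all three conditions hold. For $\g_\beta=\{B_{12},B_{56}\}$, conditions $(i)$ and $(ii)$ still hold, but the cycle is a diamond. The second system is therefore not structurally controllable, although its union graph is connected and has a cycle with an odd number of Red edges. \hfill$\square$

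\medskip
For real patterns no cycle is twisted, and part of the same proof gives the following extension of \cite[Theorem 1]{W}.

\begin{corollary}\label{so}
Let $n\ge3$ and let Assumption \ref{as} hold. The system \eqref{sys} is structurally controllable on $\SO(n)$ if and only if $\Gamma$ is connected and some matching of $\Gd$ covers $V\setminus K$.
\end{corollary}

\subsection{Computational Complexity}
Edmonds' problem \cite{Edmonds} asks, for rational square matrices $M_1,\dots,M_d$, whether $\det\sum_s l_sM_s\not\equiv0$. A deterministic polynomial-time algorithm for it would imply lower bounds in complexity theory \cite{KI}.

\begin{proposition}\label{cx}
Let the entries of the $A_s$ have rational real and imaginary parts.

$(i)$ Under Assumption \ref{as}, the conditions of Theorem \ref{gl}, Theorem \ref{su} and Corollary \ref{so} can be checked in deterministic polynomial time.

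$(ii)$ Without Assumption \ref{as}, Edmonds' problem reduces in polynomial time to deciding structural controllability, on each of the three groups.
\end{proposition}

\section{Conclusions}\label{conc}
Under Assumption \ref{as}, we have obtained exact polynomial-time conditions for structural controllability over $\SU(n)$ and $\SO(n)$, $n\ge3$, and for structural accessibility over $\GL(n)$. Under the same assumption, structural controllability over $\GL(n)$ is settled whenever some controlled arc joins two distinct nodes. We have not settled it when all controlled arcs are self-loops, where Example 1(ii) shows that further obstructions occur. By Proposition \ref{cx}, an efficient criterion for all drift patterns would also solve Edmonds' problem.

\section*{Appendix}
A set of matrices is called \emph{irreducible} if its only common invariant subspaces in $\C^n$ are $0$ and $\C^n$. In all three cases, the complex span $\LL_\C(l)$ of $\LL(l)$ has complex dimension $\dim_\R\LL(l)$.

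\subsection*{A. Proof of Theorem \ref{gl}}
We recall two known results.

\begin{lemma}[\cite{Lin,SP}]\label{lin}
Let the entries of $M$ be zeros or independent parameters, and draw an arc $(i,j)$ for each parameter $M_{ij}$. Let $R\subseteq V$. Suppose every node has a directed path to $R$, and some matching has all nodes outside $R$ as tails. Then, for almost all parameter values, the vectors $M^te_i$ with $t\ge0$ and $i\in R$ span $\C^n$.
\end{lemma}

\begin{lemma}[Cartan; see \cite{GQS}]\label{cartan}
An irreducible complex Lie subalgebra of $\mathfrak{gl}(n,\C)$ that contains a matrix of rank one is $\mathfrak{gl}(n,\C)$, $\mathfrak{sl}(n,\C)$, $\mathfrak{sp}(\Omega)$ or $\mathfrak{sp}(\Omega)\oplus\C I$. Here $\Omega$ is an invertible skew-symmetric matrix and $\mathfrak{sp}(\Omega)=\{X:X^\top\Omega+\Omega X=0\}$.
\end{lemma}

Let $R$ and $Q$ be the sets of tails and heads of $\Gc$.

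\subsubsection*{A.1 Proof of Necessity}
If $(i)$ fails, the generators share a nontrivial invariant coordinate subspace. Suppose the first matching in $(ii)$ does not exist. Then every maximal minor of the rows of $A$ outside $R$ vanishes. So some $y\neq0$ supported outside $R$ satisfies $y^\top X=0$ for all generators $X$. The second matching is treated by transposition. If $(iii)$ fails, all generators are traceless.

If $(iv)$ fails, then for almost all $l$ the matrix $\Omega=\diag(c_1J,\dots,c_{n/2}J)$ is defined and nonzero, and every generator satisfies
\begin{equation}\label{conf}
X^\top\Omega+\Omega X=\tfrac{2\tr X}{n}\,\Omega .
\end{equation}
The solutions $X$ of \eqref{conf} form a Lie algebra. It does not contain $E_{vv}$ if row $v$ of $\Omega$ is nonzero, because $n\neq2$. In each case the system is not structurally accessible.

\subsubsection*{A.2 Proof of Sufficiency}
\noindent{\it Step 1.} We show that $(i)$ and $(ii)$ make $\LL(l)$ irreducible for almost all $l$.

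Let $A^\circ$ be $A$ with its $F\times F$ entries replaced by zero. By Assumption \ref{as}, its entries are zeros or independent parameters. Note that $F\subseteq R\cap Q$. Hence every arc of the union graph with tail outside $R$ is an arc of $A^\circ$. This applies to the arcs of a shortest path to $R$, and to the matching arcs with tails outside $R$. So Lemma \ref{lin} applies to $(A^\circ,R)$, and likewise to $(A^{\circ\top},Q)$.

Fix $l$ for which both conclusions hold and all drift arcs have nonzero entries. We also require $[(A^\circ)^t]_{vi}\ne0$ whenever $A^\circ$ has a path of length $t$ from $v$ to $i$. That entry is a nonzero polynomial, so almost every $l$ qualifies.

Let $U\ne0$ be an invariant subspace. For $u\in F$, the product of the controls along a cycle through $u$ is $E_{uu}$. Hence $U$ is invariant under $A^\circ$ and under
\[
\g_\beta^+=\g_\beta\cup\{E_{uv}:u,v\in F,\ A_{uv}\ne0\}.
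\]
By the conclusion for $(A^{\circ\top},Q)$, some vector in $U$ has a nonzero coordinate $j\in Q$. Applying a control $E_{ij}$ gives $e_i\in U$.

Let $Y$ be the set of nodes that have a path in $A^\circ$ to some node $i$ with $e_i\in U$. It is nonempty. For $v\in Y$, some vector $(A^\circ)^te_i\in U$ has nonzero $v$-th coordinate. Consider an arc $(u,v)$ of the union graph with $v\in Y$. If it is an arc of $A^\circ$, then $u\in Y$. If $E_{uv}\in\g_\beta^+$, then $e_u\in U$, and again $u\in Y$. Strong connectivity gives $Y=V$, and then $e_u\in U$ for all $u\in R$. The conclusion for $(A^\circ,R)$ gives $U=\C^n$.

\medskip
\noindent{\it Step 2.} Suppose $(i)$--$(iii)$ hold but the system is not structurally accessible. We show that $(iv)$ fails.

By Step 1, $(iii)$ and Lemma \ref{cartan}, for almost all $l$ we have $\LL_\C(l)=\mathfrak{sp}(\Omega)\oplus\C I$, with $\Omega$ depending on $l$. Here $n\ge4$, since this algebra is $\mathfrak{gl}(2,\C)$ when $n=2$. By \eqref{conf}, the spectrum of each $X\in\LL(l)$ is invariant under
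\begin{equation}\label{refl}
\lambda\mapsto \tfrac{2\tr X}{n}-\lambda .
\end{equation}
By continuity, this holds for every $X$ in the span of $\g_\alpha\cup\g_\beta$. It fails for $E_{vv}$, so no $E_{vv}$ belongs to $\g_\alpha\cup\g_\beta$. By $(iii)$, some non-standard $A_s$ has nonzero trace. If all $A_s$ are standard, this is already a contradiction, which proves the last sentence of the theorem.

For $E_{ij}\in\g_\beta$, equation \eqref{conf} says that $(\Omega e_i)e_j^\top$ is symmetric. Thus $\Omega e_i$ is a nonzero multiple of $e_j$, and each node is the tail of at most one controlled arc. If $(j,k)$ is also controlled, then $\Omega_{ij}=-\Omega_{ji}\ne0$ forces $k=i$. So $F$ is a disjoint union of $2$-cycles.

Let $N$ be the sum of the controls on these cycles. Then $N[F]$ is invertible, and $A_s+tN$ is supported on $F\times F$. As $t\to\infty$, all eigenvalues of $(A_s+tN)[F]$ tend to infinity. If $F\ne V$, then for large $t$ the matrix $A_s+tN$ has the eigenvalue $0$ but not the eigenvalue $2\tr A_s/n$, contrary to \eqref{refl}.

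Hence $F=V$, the controlled graph is as in $(iv)$, and $\Omega=\diag(c_aJ)$. Equation \eqref{conf} for $X=A$ is now \eqref{symp}. This linear system has a nonzero solution for almost all $l$. Its minors of order $n/2$ therefore vanish identically, and it has a nonzero solution over $\R(l)$. \hfill$\square$

\subsection*{B. Proof of Theorem \ref{ctrl}}
Fix $E_{ij}\in\g_\beta$ with $i\ne j$. Write $b=e_i$, $c=e_j$ and $\mathcal U=\{I+tbc^\top:t\in\R\}$.

\begin{lemma}\label{cover}
There is $N=N(n)$ with the following property. If $M\subseteq\GL(n)$ is nonempty and open and $M\mathcal U=M$, then the product set $M^N$ contains a coset of $\SL(n,\R)$.
\end{lemma}

\begin{proof}
{\it Step 1.} Put $P=M^{n+1}$. We show that for all nonzero $x,y\in\R^n$, some $g\in P$ satisfies $gx=y$.

Choose $g_1,\dots,g_n\in M$ so that the vectors $g_n\cdots g_{r+1}b$, $1\le r\le n$, form a basis, and $c^\top g_r\cdots g_1x\ne0$ for all $r$. Each requirement is the nonvanishing of a nonzero polynomial, so they can all be met in an open set. For $v\in\R^n$, define $x_0=x$ and $x_r=g_rx_{r-1}+v_rb$. The map $v\mapsto x_n$ is an affine bijection.

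Each $c^\top g_rx_{r-1}$ is affine in $v$ and nonzero at $v=0$. So for $v$ outside finitely many hyperplanes,
\[
x_r=(I+t_rbc^\top)g_rx_{r-1},\qquad t_r=v_r/(c^\top g_rx_{r-1}).
\]
Hence $(\mathcal UM)^nx$ is dense, and it meets the open set $M^{-1}y$. Since $M(\mathcal UM)^n=P$, the claim follows.

{\it Step 2.} For $y\neq0$ let $T_y=\{I+yf^\top:f^\top y=0\}$, so that $gT_yg^{-1}=T_{gy}$. By Step 1, $P$ meets the affine space $\{h:hb=b\}$ in a nonempty relatively open set. As $h$ ranges over that set, $c^\top h^{-1}$ ranges over an open subset of the annihilator of $b$. We can therefore choose $h_1,\dots,h_{n-1}$ in it successively so that, with $k_r=h_1\cdots h_r$, the rows $c^\top k_r^{-1}$ form a basis of the annihilator. Since $P\mathcal U=P$,
\[
P^{n-1}\supseteq h_1\mathcal U\cdots h_{n-1}\mathcal U
=(k_1\mathcal Uk_1^{-1})\cdots(k_{n-1}\mathcal Uk_{n-1}^{-1})\,k_{n-1}=T_b\,k_{n-1}.
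\]

{\it Step 3.} Given $w\in\GL(n)$ and $y\ne0$, choose $g\in P$ with $wgb=y$. Then $wP^n\supseteq wgT_bk_{n-1}=T_y\,wgk_{n-1}$. By induction, for any nonzero $y_1,\dots,y_r$, the set $P^{nr}$ contains a right translate of $T_{y_1}\cdots T_{y_r}$. By Gaussian elimination, every matrix in $\SL(n,\R)$ is a product of at most $q=q(n)$ matrices $I+tE_{uv}$ with $u\neq v$. Hence $\SL(n,\R)=(T_{e_1}\cdots T_{e_n})^q$, and the lemma follows.
\end{proof}

If $\Gc$ has no self-loop, then $\det X(t)=e^{t\tr\mathsf B_0}$ is monotone and the system is not controllable. Accessibility is clearly necessary as well.

Conversely, let $\LL(l)=\mathfrak{gl}(n)$ and $E_{vv}\in\g_\beta$. The ideal generated by the controls contains $E_{ij}$ and $E_{vv}$, so it is $\mathfrak{gl}(n)$. By the strong accessibility theorem \cite{SJ}, this implies that $\mathcal R_\tau$ contains a nonempty open set $O$ for each $\tau>0$.

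For $X\in\g_\beta$, the closure $\overline{\mathcal R_\tau}$ is invariant under right multiplication by $e^{tX}$, $t\in\R$. To see this, replace the input on $[0,\varepsilon]$ by the constant $t/\varepsilon$ along $X$ and let $\varepsilon\to0$. Thus $M=O\mathcal U$ lies in $\overline{\mathcal R_\tau}$. By Lemma \ref{cover}, $\overline{\mathcal R_{N\tau}}$ contains a coset of $\SL(n,\R)$. Right multiplication by the matrices $e^{tE_{vv}}$ gives $\overline{\mathcal R_{N\tau}}=\GL(n)$.

Finally, for any $g\in\GL(n)$, the open set $O^{-1}g$ meets $\mathcal R_{N\tau}$, so $g\in\mathcal R_{(N+1)\tau}$. Take $\tau=T/(N+1)$. \hfill$\square$

\subsection*{C. Proof of Theorem \ref{su} and Corollary \ref{so}}
Let $\Alg(l)$ be the \emph{real} associative algebra generated by $A(l)$ and $\g_\beta$.

An edge of $\Gamma$ that is not a self-loop is \emph{inner} if both ends lie in $K$, and \emph{outer} otherwise. An outer edge is a drift edge and has no parallel edge. Since $F\subseteq K$, it comes only from standard elements $B_{uv}$ or $C_{uv}$ of $\g_\alpha$. By changing $l$, we may therefore multiply its weight by any real number, including zero, without changing any other weight. We call this \emph{rescaling}. In this part, $A^\circ$ denotes $A$ with its $K\times K$ entries replaced by zero.

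\subsubsection*{C.1 Auxiliary Lemmas}
Kostant's theorem \cite[Theorem 1.2]{Katz} concerns an irreducible semisimple Lie subalgebra of $\mathfrak{gl}(n,\C)$ that contains a conjugate of $\diag(1,0,\dots,0,-1)$. It states that such an algebra is $\mathfrak{sl}(n,\C)$, or the full Lie algebra of a nondegenerate symmetric or alternating form.

\begin{lemma}\label{trace}
Let $n\ge3$. Then $\LL(l)=\mathfrak{su}(n)$ if and only if $\LL(l)$ is irreducible and some element of $\Alg(l)$ has non-real trace. For patterns in $\mathfrak{so}(n)$, we have $\LL(l)=\mathfrak{so}(n)$ if and only if $\LL(l)$ is irreducible.
\end{lemma}

\begin{proof}
Both full algebras are irreducible, and the cube of $\ii\diag(2,-1,-1,0,\dots,0)$ has non-real trace.

Conversely, an irreducible Lie algebra of traceless complex matrices is semisimple. Each control has eigenvalues $\ii,-\ii,0,\dots,0$, so Kostant's theorem applies to $\LL_\C(l)$. In particular $\dim\LL(l)\ge n(n-1)/2$, which settles the real case. If $\LL(l)\ne\mathfrak{su}(n)$, some invertible $\Omega$ satisfies $X^\top\Omega+\Omega X=0$ for all generators $X$. Since $X^\top=-\bar X$, this reads $\bar X=\Omega X\Omega^{-1}$. The last identity extends to $\Alg(l)$, so all traces there are real.
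\end{proof}

\begin{lemma}\label{proj}
Let $n\geq 3$ and let $\Gamma$ be connected. For almost all $l$, we have $E_{uu}\in\Alg(l)$ for every end $u$ of a controlled edge that is not a self-loop, and $E_{uu}\in\Alg(l)+\ii\Alg(l)$ for every $u\in K$.
\end{lemma}

\begin{proof}
A control $X$ with indices $j,k$ satisfies $-X^2=E_{jj}+E_{kk}$. For $X=D_{jk}$ we also have $-\ii X=E_{jj}-E_{kk}$, so it suffices to prove the first claim.

In a controlled component with at least three nodes, two of the matrices $E_{jj}+E_{kk}$ have product $E_{uu}$ for some $u$. Subtraction along edges then gives all nodes of the component.

Let $\{j,k\}$ be a component with two nodes, joined by $X\in\{B_{jk},C_{jk}\}$. Some edge of $\Gamma$ leaves $\{j,k\}$. It comes from a standard $A_s$, since $j,k\notin F$. Let $M=-X^2A^2X^2$, viewed as a Hermitian $2\times2$ matrix. The polynomial $\delta=M_{jj}-M_{kk}$ is the difference of the squared norms of rows $j$ and $k$ of $A$. It equals $\pm1$ when $A=A_s$, so it is nonzero for almost all $l$.

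After a diagonal unitary conjugation we may take $X=B_{jk}$. Put $\gamma=2\operatorname{Re}M_{jk}$. Then
\[
\Sigma:=M+XMX=\begin{pmatrix}\delta&\gamma\\ \gamma&-\delta\end{pmatrix},\qquad
\delta\Sigma+\gamma X\Sigma=(\delta^2+\gamma^2)(E_{jj}-E_{kk}).
\]
Hence $E_{jj},E_{kk}\in\Alg(l)$.
\end{proof}

We also use two standard determinant expansions (compare \cite{Godsil}). Let $Y$ be a skew-Hermitian matrix with zero diagonal, indexed by a node set $W_0$ and viewed as a weighted graph. Put $\phi_W(z)=\det(zI-Y[W])$, with $\phi_\emptyset=1$. Expanding a cofactor gives
\begin{equation}\label{path}
\phi_{W_0}(z)\,[(zI-Y)^{-1}]_{uv}=\sum_{P}w(P)\,\phi_{W_0\setminus P}(z),
\end{equation}
where $P$ runs over the paths from $u$ to $v$.

Next, $\phi_W$ is a sum over the families of disjoint edges and unoriented cycles in $W$. An uncovered node contributes the factor $z$, and an edge of weight $w$ contributes $|w|^2$. A cycle of length $r\ge3$ and weight $w$ contributes $-(w+(-1)^r\bar w)$. This proves the next lemma.

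\begin{lemma}\label{real}
The coefficient of $z^{|W|-2}$ in $\phi_W$ is the sum of $|w|^2$ over the edges within $W$. If every odd cycle within $W$ has real weight, then $\phi_W$ has real coefficients.
\end{lemma}

\subsubsection*{C.2 Irreducibility}
\begin{lemma}\label{irr}
Let $n\geq 3$. If conditions $(i)$ and $(ii)$ of Theorem \ref{su} hold, then $\LL(l)$ is irreducible for almost all $l$. If either fails, then $\LL(l)$ is reducible for all $l$.
\end{lemma}

\begin{proof}
Failure of $(i)$ gives an invariant coordinate subspace. Suppose $(ii)$ fails at $S$. For a neutral component $W$, the determinant of $A[W]$ is real by Lemma \ref{real}. It is also imaginary, because $A[W]$ is skew-Hermitian of odd order. So some $x_W\ne0$ supported on $W$ has $Ax_W$ supported on $S$. There are more than $|S|$ such vectors, with disjoint supports. Some nonzero combination $x$ of them therefore satisfies $Ax=0$. Since $x$ vanishes on $K$, all controls annihilate it too.

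Now assume $(i)$ and $(ii)$.

\medskip
\noindent{\it Step 1. For almost all $l$, no nonzero vector in $\ker A$ vanishes on $K$.}

The columns of $A$ and $A^\circ$ outside $K$ agree. It suffices to find one $l$ and one set $T\supseteq V\setminus K$ such that $A^\circ[T]$ is nonsingular.

Let $\Gamma^\circ$ be the graph of $A^\circ$. It has the same edges as $\Gd$ at every node outside $K$. So for any node set $S$, the graphs $\Gamma^\circ-S$ and $\Gd-S$ have the same neutral components. Take $S$ to be the Gallai--Edmonds set of $\Gamma^\circ$.

If a family of neutral components has neighbor set $S'\subseteq S$, its members are also neutral components of $\Gamma^\circ-S'$. By $(ii)$ and Hall's theorem, the neutral components can be matched into $S$. By the Mendelsohn--Dulmage theorem, $S$ can then be matched into distinct components of odd order that include all the neutral ones.

We divide the nodes into pieces, discarding some nodes of $K$. The edges just chosen are pieces. So are the edges of a perfect matching of each even component, and of the rest of each matched odd component. An unmatched odd component $W$ is not neutral, and we treat it as follows.
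\begin{itemize}
\item If $W$ contains a node of $K$, discard that node and match the rest.
\item Otherwise, if $W$ has a self-loop, make its node a piece and match the rest.
\item Otherwise, keep $W$ as one piece. It is factor-critical, has no self-loop, and has a twisted cycle.
\end{itemize}

We claim that the principal minor of $A^\circ$ on each piece is a nonzero polynomial. This is clear for a self-loop. For an edge the minor is $A^\circ_{uu}A^\circ_{vv}+|A_{uv}|^2$, and the edge can be rescaled.

For a piece $W$ of the last kind, suppose $\det A[W]\equiv0$. Rescaling to a perfect matching shows that each principal minor of order $|W|-1$ is a nonzero polynomial. So for almost all $l$, the kernel of $A[W]$ is spanned by a vector $x$ with no zero entry. We may take $x$ to be a column of the adjugate, which is smooth in $l$. Differentiate $A[W]x=0$ along the rescaling of an edge $\{u,v\}$, and multiply by $x^*$. Since $x^*A[W]=0$, we obtain
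\[
\operatorname{Im}(\bar x_uA_{uv}x_v)=0 .
\]
Multiplying these real numbers around a cycle shows that its weight is real for almost all $l$, hence for all $l$. This contradicts the existence of a twisted cycle in $W$, and proves the claim.

Choose $l$ for which all these minors are nonzero, and rescale the outer edges between different pieces to zero. On the union $T$ of the pieces, $A^\circ[T]$ is block diagonal and nonsingular.

\medskip
\noindent{\it Step 2. For almost all $l$, no eigenvector of $A$ with nonzero eigenvalue vanishes on $K$.}

Fix a nonempty $W\subseteq V\setminus K$ and write $H=-\ii A[W]=\sum_sl_sH_s$. By Assumption \ref{as}, each Hermitian matrix $H_s$ has at most one positive and at most one negative eigenvalue. Outside a proper algebraic set of $l$, the number of distinct eigenvalues of $H$ is maximal. There each eigenvalue $\lambda$ and its spectral projection $\Pi$ are locally smooth.

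Differentiating $H\Pi=\lambda\Pi$ and multiplying by $\Pi$ gives $\Pi H_s\Pi=(\partial\lambda/\partial l_s)\Pi$. The matrix $H_s$ is not definite on any plane. So if $\Pi$ has rank at least two, then $\Pi H_s\Pi=0$ for all $s$, and $\lambda=0$. Thus the nonzero eigenvalues of $A[W]$ are simple for almost all $l$.

By $(i)$, some edge $\{u,v\}$ has $v\in W$ and $u\notin W$. It is outer. Let $l_s$ be one of its coefficients, which does not occur in $A[W]$. For almost all values of the other coefficients, $A[W]$ has only finitely many eigenvectors with nonzero eigenvalue, up to scaling. Let $x$ be one of them with support exactly $W$, extended by zero. To be an eigenvector of $A$, it must satisfy $(Ax)_u=0$. This equation is affine in $l_s$ with nonzero slope, so it has at most one solution.

By Fubini's theorem, the semialgebraic set of $l$ for which $A$ has such an eigenvector has measure zero. There are finitely many sets $W$, so Step 2 follows.

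\medskip
\noindent{\it Step 3.} If a path of $t$ outer edges joins $u$ to $v$, then $[(A^\circ)^t]_{uv}$ is a nonzero polynomial. Indeed, it equals the weight of the path once all other outer edges are rescaled to zero. Fix $l$ for which these entries and all edge weights are nonzero, and for which Steps 1 and 2 and Lemma \ref{proj} apply.

Let $U$ be an invariant subspace. Then $U^\perp$ is invariant too. By Lemma \ref{proj}, both are invariant under each $E_{uu}$ with $u\in K$, and hence under $A^\circ$. In particular, each $e_u$ with $u\in K$ lies in $U$ or in $U^\perp$.

Suppose both cases occur. Take a shortest path in $\Gamma$ between nodes $u,v\in K$ with $e_u\in U$ and $e_v\in U^\perp$. It has no interior node in $K$, so it is a single inner edge or consists of outer edges. Then a control, or $A$, or a power of $A^\circ$ has a nonzero $(u,v)$ entry. This contradicts invariance.

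So we may assume $e_u\in U$ for all $u\in K$. All vectors of $U^\perp$ then vanish on $K$. By Steps 1 and 2, $U^\perp$ contains no eigenvector of $A$, and so $U^\perp=0$.
\end{proof}

Corollary \ref{so} now follows from Lemmas \ref{trace} and \ref{irr}. Indeed, for real patterns all pieces in Step 1 are edges, so $(ii)$ yields a matching that covers $V\setminus K$. The converse was noted after Theorem \ref{su}.

\subsubsection*{C.3 Proof of Sufficiency for Theorem \ref{su}}
Suppose $(i)$ and $(ii)$ hold but the system is not structurally controllable. By Lemmas \ref{trace} and \ref{irr}, all traces in $\Alg(l)$ are real for almost all $l$. We show that $(iii)$ fails.

\medskip
\noindent{\it Step 1. There are no self-loops.}

The cube of a skew-Hermitian matrix has imaginary trace. By continuity, $\tr Y^3=0$ for all $Y$ in the span of $\g_\alpha\cup\g_\beta$. Suppose $D_{jk}\in\g_\alpha\cup\g_\beta$. Differentiation gives $\tr(D_{jk}Y^2)=0$ on this span.

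If $j$ or $k$ lies in $F$, a controlled edge leaves $\{j,k\}$. Otherwise, any edge leaving $\{j,k\}$ comes from a standard element, and such an edge exists by $(i)$. In both cases some $Y\in\g_\alpha\cup\g_\beta$ of type $B$ or $C$ has exactly one index in $\{j,k\}$. Then $\tr(D_{jk}Y^2)=\pm\ii$, a contradiction.

Any remaining self-loop is a drift loop at some $u\in F$. But then $E_{uu}A\in\Alg(l)$ has non-real trace for almost all $l$.

\medskip
\noindent{\it Step 2. Every twisted cycle has even length at least four.}

For an edge $e$ of weight $w$ from $u$ to $v$, put $Y_e=wE_{uv}-\bar wE_{vu}$. For a subgraph $\Delta$ of $\Gamma$, put $Y_\Delta=\sum_{e\in\Delta}Y_e$.

By Step 1 and Lemma \ref{proj}, for almost all $l$ the algebra $\Alg(l)$ contains each $E_{uu}$ with $u\in K$. It therefore contains $A^\circ$, and $Y_e$ for each inner edge $e$. Any fixed product of these matrices has real trace for almost all $l$, hence for all $l$. Rescaling the outer edges outside $\Delta$ to zero, we obtain:
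\begin{quote}
$(\ast)$ For all $l$ and $\Delta$, every product of the matrices $Y_\Delta$, $Y_e$ ($e$ inner) and $E_{uu}$ ($u\in K$) has real trace.
\end{quote}
Parallel edges $e,f$ at a node $u$ are inner, and their cycle has the real weight $\tr(E_{uu}Y_eY_f)$. For a cycle $Z$ of odd length $r\ge3$ and weight $w$, we have $\tr Y_Z^r=r(w-\bar w)$. So $w$ is real.

\medskip
\noindent{\it Step 3. A twisted cycle $Z$ in an active block is a $4$-cycle with two opposite nodes that lie outside $K$ and meet no other edge.}

Call distinct nodes $p,q\in Z$ \emph{linked} if there are disjoint paths $T_p,T_q$ from $p,q$ to nodes $u,v\in K$ that meet $Z$ only at $p,q$.

A linked pair exists. To see this, take a path between nodes of $K$ that uses an edge of the block. Its segment up to its first node in the block is disjoint from its segment from its last node in the block. Deleting any one node leaves one of these segments intact and leaves the block connected. So no single node separates $Z$ from $K$, and Menger's theorem applies.

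Let $p,q$ be linked, and let $Q_1,Q_2$ be the two arcs of $Z$ between them. Let $\Delta$ be $Z\cup T_p\cup T_q$, possibly with one further edge from $Z$ to a new node. There are exactly two paths $P_1,P_2$ from $u$ to $v$ in $\Delta$. Let $\psi_k$ be the characteristic polynomial of $Y_\Delta$ restricted to the nodes of $\Delta$ outside $P_k$. We claim that
\begin{equation}\label{eq}
\psi_1=\psi_2\quad\text{for all }l .
\end{equation}
Put $y_t=[Y_\Delta^t]_{uv}$. By $(\ast)$, the numbers $y_t\bar y_r=(-1)^r\tr(E_{uu}Y_\Delta^tE_{vv}Y_\Delta^r)$ are real. So all $y_t$ lie on one line $\zeta\R$ with $|\zeta|=1$. By Step 2 and Lemma \ref{real}, the characteristic polynomials in \eqref{path} are real. Expanding the resolvent at infinity shows that
\[
\operatorname{Im}\big(\bar\zeta w(P_1)\big)\,\psi_1+\operatorname{Im}\big(\bar\zeta w(P_2)\big)\,\psi_2=0 .
\]
For almost all $l$, the product $w(P_1)\overline{w(P_2)}$ is a nonzero real multiple of the non-real number $w(Z)$. So the two coefficients are not both zero. The monic polynomials $\psi_1,\psi_2$ are then proportional, and \eqref{eq} follows by continuity.

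First use \eqref{eq} without the further edge. Comparing degrees shows that linked nodes are always opposite on $Z$. No node of $Z$ other than $p,q$ lies in $K$, since it would be linked to $p$ through a one-node path. Hence all edges of $Z$ are outer.

If the arcs had length at least three, we could rescale an edge between two interior nodes of $Q_1$. By Lemma \ref{real}, this would change $\psi_2$ but not $\psi_1$. So $Z$ is a $4$-cycle $p\,a\,q\,b$ with $a,b\notin K$.

Suppose $a$ has a neighbor $c\ne p,q$. There are three cases.
\begin{itemize}
\item If $c=b$, the weights of the triangles $pab$ and $aqb$ have product $-|A_{ab}|^2w(Z)$. One triangle is then twisted, contrary to Step 2.
\item If $c$ lies on $T_p$, then the adjacent nodes $a,q$ are linked, which is impossible. The case of $T_q$ is symmetric.
\item Otherwise add $\{a,c\}$ to $\Delta$. The two polynomials become $z^2$ and $z^2+|A_{ac}|^2$, contrary to \eqref{eq}.
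\end{itemize}
The same argument applies to $b$. Outer edges have no parallel edges, so Step 3 is proved.

\medskip
\noindent{\it Step 4. The block of $Z$ is a diamond.}

Otherwise the block contains an ear $Q_3$ of $Z$, whose ends must be $p,q$. If both $Q_1\cup Q_3$ and $Q_2\cup Q_3$ had real weight for all $l$, so would $Z$. So one of them is twisted, and Step 3 applies to it.

The nodes $p,q$ each meet at least three edges. Hence $Q_3$ has a single interior node $c$, which lies outside $K$ and has only the neighbors $p,q$. Now $\{a\},\{b\},\{c\}$ are three neutral components of $\Gd-\{p,q\}$, contrary to $(ii)$.

Steps 1, 2 and 4 show that $(iii)$ fails. This proves sufficiency.

\subsubsection*{C.4 Proof of Necessity for Theorem \ref{su}}
Conditions $(i)$ and $(ii)$ are necessary by Lemma \ref{irr}. Suppose they hold and $(iii)$ fails. Then there are no self-loops and no twisted odd cycles. By Lemma \ref{real}, every polynomial $\phi_W(z)=\det(zI-A[W])$ is real. By Newton's identities, so is every $\tr A^t$.

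Form $\Gamma'$ from the union of the active blocks by replacing each diamond $p\,a\,q\,b$ with one edge from $p$ to $q$ of weight $A_{pa}A_{aq}+A_{pb}A_{bq}$. Here $a,b$ are the two nodes that meet no other edge. Each controlled edge joins two nodes of $K$, so it belongs to $\Gamma'$. The new edges are bridges, so every cycle of $\Gamma'$ has real weight.

For almost all $l$, all weights in $\Gamma'$ are nonzero. Choose unit complex numbers $\zeta_v$ so that $\bar\zeta_uw\zeta_v$ is real for each edge of a spanning forest, where $w$ is its weight from $u$ to $v$. Since cycles have real weight, the same then holds for every edge of $\Gamma'$. Put $\zeta_v=1$ at the remaining nodes, and conjugate all generators by $\diag(\zeta_v)$. Traces and the polynomials $\phi_W$ are unchanged, while all controls and all weights of $\Gamma'$ become real.

Let $u,v\in K$ and apply \eqref{path} to $A$. A path $P$ from $u$ to $v$ uses only active blocks. If it uses a diamond, it passes between $p$ and $q$ through exactly one of $a,b$. The other of these two nodes is isolated in $V\setminus P$, so $\phi_{V\setminus P}$ does not depend on the choice. Summing over these choices replaces $w(P)$ by the real weight of a path in $\Gamma'$. Hence $[A^t]_{uv}$ is real for all $t\ge0$ and $u,v\in K$.

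A product of generators that involves a control has the same trace as some product $X_1A^{t_1}\cdots X_rA^{t_r}$ with controls $X_k$. The controls are real and supported on $K\times K$, so this trace is real. Thus all traces in $\Alg(l)$ are real. By Lemma \ref{trace}, $\LL(l)\ne\mathfrak{su}(n)$ for almost all $l$. \hfill$\square$

\subsection*{D. Proof of Proposition \ref{cx}}
(i) Connectivity, blocks and matchings can be computed in polynomial time. Equality of two products of linear forms can also be tested in polynomial time: by unique factorization, it suffices to normalize the factors and compare them.

Each nontrivial scalar equation in \eqref{symp} either sets an unknown to zero or prescribes the ratio of two unknowns as a ratio of linear forms. Propagating these ratios along a spanning forest reduces Theorem \ref{gl}$(iv)$ to such equality tests.

For Theorem \ref{su}$(ii)$, compute the Gallai--Edmonds set $S$ of $\Gamma^\circ$, and test whether the neutral components of $\Gamma^\circ-S$ can be matched into $S$. Condition $(ii)$ implies that they can. Conversely, this matching is all that Step 1 of Lemma \ref{irr} needs, and the conclusion of that step excludes the kernel vector produced by a failure of $(ii)$. This also tests Corollary \ref{so}.

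It remains to recognize twisted cycles. By the spanning forest argument in C.4, a graph without self-loops has a twisted cycle exactly when one of its fundamental cycles is twisted. This is an equality test between a product of linear forms and constants and its conjugate. Active blocks are found by taking one path for each pair of nodes of $K$, since all paths between two nodes use the same blocks.

Finally, a block has a twisted odd cycle exactly when it is non-bipartite and has a twisted cycle. To prove this, let $Z$ be a twisted even cycle and $O$ an odd cycle in the block. We find an ear of $Z$ that forms odd cycles with both arcs between its ends.
\begin{itemize}
\item If $O$ meets $Z$ in at least two nodes, it splits into edges and ears of $Z$. Since $O$ is odd, one ear has a parity inconsistent with the $2$-coloring of $Z$.
\item Otherwise join $O$ to $Z$ by two disjoint paths, one of which is the common node if there is one. The two arcs of $O$ give ears with the same ends and different parities.
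\end{itemize}
Since $Z$ is twisted, one of the two resulting odd cycles is twisted. So Theorem \ref{su}$(iii)$ can be checked block by block.

\medskip
(ii) Let $M(l)=\sum_sl_sM_s$ have order $k$. We may assume $k\ge3$, by adding a scalar diagonal block in a new variable. Put $n=2k$ and
\[
A_s=\begin{pmatrix}0&-M_s^\top\\ M_s&0\end{pmatrix},
\]
and let $\g_\beta$ consist of all standard elements with both indices at most $k$. If $M(l)^\top y=0$ with $y\ne0$, then all generators annihilate $(0,y)$. So $\det M\equiv0$ rules out structural controllability.

Suppose $M(l)$ is nonsingular. As a complex associative algebra, the controls generate all matrices supported on the first block. Since $A$ exchanges the two summands of $\C^k\oplus\C^k$ bijectively, a nonzero invariant subspace contains the first summand and then the second. So $\LL(l)$ is irreducible.

For $\SO(n)$, Lemma \ref{trace} now gives $\LL(l)=\g$. The same holds for $\SU(n)$, because $\tr(D_{12}B_{13}^2)=-\ii$. For $\GL(n)$, the control $E_{11}$ has nonzero trace and its spectrum is not invariant under \eqref{refl}. Lemma \ref{cartan} therefore gives accessibility, and Theorem \ref{ctrl} gives controllability. On each group, the system is thus structurally controllable exactly when $\det M\not\equiv0$. \hfill$\square$

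\end{document}
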